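# A Short Proof of the Cluster Stability Bound under Laplace Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Laplace noise protects the privacy of a load profile, but it may move the profile to another k-means cluster. For fixed centers and Euclidean-normalized, nonnegative profiles of length $T$, Wang, Luo and Wu bound the probability of staying in the original cluster from below by $C_0\lambda^{-T+1}e^{-C/\lambda}$, where $\lambda$ is the noise scale. We give a short proof by integrating over a half-infinite cylinder. For a unit-norm center, and under their condition on an auxiliary parameter, it gives exactly their constants. The same calculation gives a positive bound of this form whenever some direction belongs strictly to the cluster, a condition that is also necessary.**

***Index Terms*—Cluster Stability, Differential Privacy, Laplace Mechanism.**

## I. Introduction

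Utilities group consumers by the shapes of their daily load profiles, and use the groups to design tariffs and demand response programs. These profiles also reveal household routines. Differential privacy (DP) limits the disclosure by perturbing the meter readings, at the risk of placing a consumer in the wrong group.

Wang, Luo and Wu [1, Theorem 2] quantify this risk through a lower bound on the probability that the consumer keeps the original cluster. We show that their bound is the volume of a flat disc multiplied by the integral of an exponential along a ray. Accordingly, our proof consists of one geometric inclusion, Jensen's inequality and one elementary integral.

### A. Related Works

Two lines of research connect DP with clustering. One designs private clustering algorithms, for general data [2] or for meter data [3]. The other asks how noisy readings affect a given analysis. For instance, Wang *et al.* [4] study load monitoring, and discuss the staying probability in their appendix.

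The closest work is [1], which contains the only proof of the bound known to us. That proof writes the density of the noisy direction in polar coordinates, splits the radial integral, estimates two incomplete gamma functions, and integrates over a spherical cap. One of the two estimates is eventually discarded. Even without it, the argument needs the polar density, a gamma tail estimate and the area of the cap, and this last step is not justified as written (Section IV-A). Our proof needs none of these steps.

We keep two ideas from [1]: the triangle inequality gives a cap inside the cluster, and a coordinatewise domination condition removes the absolute values from the Laplace density. Applying Jensen's inequality on a symmetric set is also an old device. It is the usual proof of the Gaussian shift inequality $\gamma(A+v)\ge e^{-\|v\|_2^2/2}\gamma(A)$ for symmetric $A$, commonly attributed to Borell; see [5] for sharp bounds of this kind. Our contribution is the choice of the region of integration.

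Section II fixes the model, and Section III states the theorem. Section IV compares it with [1] and draws a practical consequence. Section V concludes, and the Appendix contains the full proof.

## II. Clustering Model for Behavior Analysis

### A. Overview of the Model

A load profile is a nonzero vector $\mathbf d\in\mathbb R^T$ with nonnegative entries, where $T\ge2$. Inequalities between vectors are coordinatewise. We fix $K\geq 2$ distinct centers $\tilde{\mathbf d}_0,\dots,\tilde{\mathbf d}_{K-1}$. A vector $\mathbf x\neq\mathbf 0$ is assigned to the center nearest to $\mathbf x/\|\mathbf x\|_2$ in Euclidean distance, with ties broken arbitrarily. The consumer belongs to cluster 0.

The normalization is the one used in [1, Appendix A], and it cannot be dropped in general. Without it, a bounded cluster region would have probability $O(\lambda^{-T})$ under noise of scale $\lambda\to\infty$.

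### B. Radius versus Margin

The radius of cluster 0, as defined in [1], is
$$
r=\tfrac12\min_{i\ge1}\|\tilde{\mathbf d}_0-\tilde{\mathbf d}_i\|_2 .
$$
To cover centers of any norm, we define the *margin* of a unit vector $\mathbf c$ by
$$
\rho=\tfrac12\Big(\min_{i\ge1}\|\mathbf c-\tilde{\mathbf d}_i\|_2-\|\mathbf c-\tilde{\mathbf d}_0\|_2\Big). \tag{1}
$$
If $\tilde{\mathbf d}_0$ is a unit vector, its margin is exactly $r$.

## III. Main Results

We first recall the noise distribution and then state the bound.

### A. Revisit the Laplace Mechanism

Dwork *et al.* [6] achieve $\epsilon$-DP for a query of $\ell_1$-sensitivity $\Delta f$ by adding independent Laplace noise of scale $\lambda=\Delta f/\epsilon$ to each coordinate. We use only the density of the noise vector $\mathbf n$:
$$
p(\mathbf z)=(2\lambda)^{-T}e^{-\|\mathbf z\|_1/\lambda}. \tag{2}
$$
The *cluster stability* $PL$ is the probability that $\mathbf d+\mathbf n$ is assigned to cluster 0.

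### B. Cluster Stability Characterization

**Assumption 1.** Some unit vector $\mathbf c$ has margin $\rho>0$.

**Remark:** If $\|\tilde{\mathbf d}_0\|_2=1$, take $\mathbf c=\tilde{\mathbf d}_0$. For arbitrary centers, $\mathbf c=\mathbf d/\|\mathbf d\|_2$ works unless the consumer was assigned by a tie. The assumption is necessary for any positive bound. If it fails, every direction assigned to cluster 0 lies on one of finitely many bisecting hyperplanes, so $PL=0$.

**Theorem 1.** Let $\mathbf c$ and $\rho$ satisfy Assumption 1, let $\tau>0$, and put
$$
C_0=\frac{\tau^{T-1}\pi^{\frac{T-1}{2}}\rho^{T-1}}{2^T\sqrt T\,\Gamma\!\left(\frac{T+1}{2}\right)}. \tag{3}
$$
Then
$$
PL\ \ge\ C_0\,\lambda^{-T+1}e^{-C/\lambda}\qquad\text{for all }\lambda>0, \tag{4}
$$
with either of the following choices of $C$:

(a) $C=\tau\sqrt T-\|\mathbf d\|_1$, provided that $\tau\mathbf s\ge\mathbf d$ for every unit vector $\mathbf s$ with $\|\mathbf s-\mathbf c\|_2\le\rho$;

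(b) $C=\|\tau\mathbf c-\mathbf d\|_1+\tau\rho\sqrt T$, with no further condition.

For a unit-norm center, take $\mathbf c=\tilde{\mathbf d}_0$ and $\rho=r$. The condition in (a) is then the definition of $\tau$ in [1], and (4) is Theorem 2 of [1] with exactly the constants of its Eq. (14). Choice (b) gives the asserted form of bound also when no such $\tau$ exists, or when the center is not a unit vector.

**Remark:** The theorem in [1] assumes that no center has a zero entry. We do not need this.

## IV. Comparison and Practical Discussion

Nothing in this section is used in the proof.

### A. Comparison with the Original Argument

The proof in [1] works with the set $\Theta=\{\mathbf s:\|\mathbf s\|_2=1,\ \|\mathbf s-\tilde{\mathbf d}_0\|_2\le r\}$. Three points about it explain how Theorem 1 is stated and proved.

*1) The norm of the center.* The norm of $\tilde{\mathbf d}_0$ is not specified in [1], but the explicit constants there cannot hold for arbitrary norms. Let $\mathbf d=(1,\dots,1)/\sqrt T$, and take the two centers $\tilde{\mathbf d}_0=\frac34\mathbf d$ and $\tilde{\mathbf d}_1=\frac14\mathbf d$. Then $r=\frac14$, $\Theta=\{\mathbf d\}$, and $\tau=1$ is allowed. This gives $C=0$, so the claimed bound exceeds 1 for small $\lambda$. We therefore read those constants as referring to a unit-norm center, and assume this in the next two points.

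*2) The area of the cap.* Let $V(r)$ be the volume of a ball of radius $r$ in $\mathbb R^{T-1}$. Eq. (13) of [1] uses $V(r)$ as a lower bound for the area of $\Theta$. However, for $r\le 2$ that area equals
$$
(T-1)V(1)\int_0^r t^{T-2}\left(1-t^2/4\right)^{\frac{T-3}{2}}dt,
$$
which is smaller than $V(r)$ when $T\ge4$. Theorem 1 shows that the final constants are nevertheless correct. Our cross-sections are flat discs, for which the ball formula is exact.

*3) The existence of $\tau$.* The condition $\tau\mathbf s\ge\mathbf d$ forces $\Theta$ into the nonnegative orthant. If $\alpha$ is the angular radius of $\Theta$, every entry of the center must then be at least $\sin\alpha$. Hence $\sin\alpha\le1/\sqrt T$ and $r\le\tan\alpha\le1/\sqrt{T-1}$. For half-hourly data ($T=48$), this requires $r<0.146$. Choice (b) covers every radius.

### B. Discussion about Strong Privacy Requirements

In choice (b) the parameter $\tau$ is free, so it can be adapted to the noise. Taking $\tau=\lambda$ gives $C\le\|\mathbf d\|_1+\lambda(1+\rho)\sqrt T$. Under Assumption 1, it follows that
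$$
PL\ \ge\ \frac{V(\rho)\,e^{-(1+\rho)\sqrt T}}{2^T\sqrt T}\;e^{-\|\mathbf d\|_1/\lambda}. \tag{5}
$$
Thus $PL$ stays bounded away from zero as $\lambda\to\infty$, and the decay $\lambda^{-T+1}$ in (4) comes from holding $\tau$ fixed. The constant in (5) is very small for realistic $T$, so this conclusion is qualitative.

## V. Conclusion

For normalized profiles and fixed centers, the stability bound of [1] follows from integrating the Laplace density over one cylinder. The argument recovers the published constants for a unit-norm center whenever they are defined. It also gives a bound of the same form whenever the staying probability is positive. Obtaining constants sharp enough for tariff design would require more of the geometry of the cluster.

## Appendix

### A. Proof for Theorem 1

Let $D=\{\mathbf u\perp\mathbf c:\|\mathbf u\|_2<\tau\rho\}$. This is a $(T-1)$-dimensional ball, so (3) says that its volume is $|D|=2^T\sqrt T\,C_0$. Consider the cylinder of points
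$$
\mathbf x=k\mathbf c+\mathbf u,\qquad k\ge\tau,\quad \mathbf u\in D .
$$

*The cylinder lies in cluster 0.* Let $\mathbf s=\mathbf x/\|\mathbf x\|_2$, and let $\theta<\pi/2$ be the angle between $\mathbf x$ and $\mathbf c$. Then
$$
\|\mathbf s-\mathbf c\|_2\le\theta\le\tan\theta=\|\mathbf u\|_2/k<\rho. \tag{6}
$$
By (1) and the triangle inequality, $\mathbf s$ is strictly closer to $\tilde{\mathbf d}_0$ than to any other center.

*The mean distance on a cross-section.* Let $m(k)$ be the average of $\|\mathbf x-\mathbf d\|_1$ over $\mathbf u\in D$. We claim that
$$
m(k)\le C+(k-\tau)\sqrt T. \tag{7}
$$
In case (a), (6) gives $\tau\mathbf s\ge\mathbf d\ge\mathbf 0$. Since $\|\mathbf x\|_2\ge\tau$, we get $\mathbf x\ge\mathbf d$, and so $\|\mathbf x-\mathbf d\|_1=\sum_j(kc_j+u_j)-\|\mathbf d\|_1$. The average of $\mathbf u$ is zero and $\sum_jc_j\le\sqrt T$, which gives (7). In case (b), write $\mathbf x-\mathbf d=(\tau\mathbf c-\mathbf d)+\mathbf u+(k-\tau)\mathbf c$, and apply $\|\cdot\|_1\le\sqrt T\|\cdot\|_2$ to the last two terms.

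*Integration.* The coordinates $(k,\mathbf u)$ are orthonormal. By (2), Jensen's inequality on $D$, and (7),
$$
\begin{aligned}
PL&\ge\frac1{(2\lambda)^T}\int_\tau^\infty\!\!\int_D e^{-\|k\mathbf c+\mathbf u-\mathbf d\|_1/\lambda}\,d\mathbf u\,dk
\ \ge\ \frac{|D|}{(2\lambda)^T}\int_\tau^\infty e^{-m(k)/\lambda}\,dk\\
&\ge\frac{|D|}{(2\lambda)^T}\cdot\frac{\lambda}{\sqrt T}\,e^{-C/\lambda}
\ =\ C_0\,\lambda^{-T+1}e^{-C/\lambda}. \qquad\blacksquare
\end{aligned}
$$
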